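# Set Tolerances of Sum Problems and a Randomized Oracle Version of Tardos' Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set tolerances were introduced by Jäger and Turkensteen to measure the largest joint change in the costs of $k$ elements under which a solution of a combinatorial minimization problem stays optimal. They asked how these values can be computed exactly and how the effort depends on $k$. We answer this for cost functions of type sum, counting re-optimizations in which only the $k$ costs are changed. Given the single tolerances, a randomized algorithm that never errs needs an expected number of re-optimizations polynomial in $k$ alone. Every deterministic algorithm that learns the feasible solutions only in this way needs at least $2^{k-1}-k$ in the worst case.

The upper bound follows from a general theorem. Consider a linear program in $k$ bounded variables whose constraints have integer coefficients of absolute value at most $B$ and arbitrary real right-hand sides. Given an oracle for a most violated constraint, we solve it exactly with an expected number of oracle calls and arithmetic operations polynomial in $k$ and $B$. For polynomially bounded $B$, this extends Tardos' theorem to exponentially many constraints. The statement becomes false if the oracle may return any violated constraint. As an application, we optimize linear functions over the intersection of any number of polymatroids in randomized strongly polynomial time.

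*Keywords:* Sensitivity analysis, Set tolerance, Linear programming, Strongly polynomial algorithm, Oracle complexity

## 1. Introduction

Tolerances are a basic tool in the *sensitivity analysis* of combinatorial minimization problems. The *single upper (lower) tolerance* of an element tells how far its cost may rise (fall) before a given optimal solution is lost [8]. Such values guide heuristics and exact algorithms for the Traveling Salesman Problem [11, 22]. Jäger and Turkensteen [14] introduced *set tolerances*, which measure the largest total change that can be spread over a set of $k$ elements. They bounded set tolerances by single tolerances, and asked for exact methods, for their complexity, and for the dependence on $k$.

For a cost function of type sum, a set tolerance is the value of a linear program with one constraint for each subset of the $k$ elements. Jäger and Panasenko [13] study such formulations and give formulas for $k=2,3$. Writing the program down takes about $2^k$ optimizations. The ellipsoid method [9] avoids this, as it does in inverse optimization [1], but its number of optimizations grows with the encoding length of the costs. Rounding the costs as in [7] trades this dependence for one on the size of the ground set.

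The same gap exists in linear programming at large. Tardos [21] solves explicitly given programs with a number of operations that depends neither on the objective nor on the right-hand sides. For programs given by an oracle, Frank and Tardos [7] remove the dependence on the objective only. The bound of Dadush, Végh and Zambelli [5] depends on a condition number that involves the right-hand sides, and that of Jiang [15] on the complexity of the optimal solution. Strongly polynomial methods are known for special structures, such as line search in a submodular polyhedron [18], and in fixed dimension when the separation algorithm can be simulated step by step [19]. We know of no general polynomial bound in the oracle setting that is independent of the right-hand sides.

This work establishes such a bound. Our results are the following:

- A linear program in $k$ bounded variables with integer constraint coefficients in $[-B,B]$, given by an oracle for a most violated constraint, can be solved exactly with expected effort polynomial in $k$ and $B$ (Theorem 4).
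- For type sum, the set upper and lower tolerances of $k$ elements can be computed from their single tolerances and an expected number of re-optimizations polynomial in $k$ (Theorem 5).
- Randomization is necessary. The worst-case number of re-optimizations of the best deterministic black-box algorithm lies between $2^{k-1}-k$ and $2^k$ (Theorem 6).
- An ordinary separation oracle does not suffice in Theorem 4, even with randomization (Theorem 7).

Section 2 contains the definitions and three known theorems, and Section 3 illustrates the difficulty. Section 4 treats linear programs, and Section 5 treats set tolerances. The lower bounds are proved in Section 6. Section 7 gives two further applications, and Section 8 concludes.

## 2. Notations and Definitions

We write $\|\cdot\|$ for the maximum norm and call its balls *cubes*. For a vector $\alpha$ and a set $F$ of indices, $\alpha(F)$ is the sum of the corresponding entries.

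### 2.1. Set Upper and Lower Tolerances

We follow [14]. An instance $\mathcal P=(\mathcal E,D,c,f_c)$ consists of a finite ground set $\mathcal E$, a nonempty family $D$ of feasible subsets, costs $c:\mathcal E\to\mathbb R$, and an objective $f_c$ to be minimized. Unless stated otherwise, $f_c$ is of type $\sum$, i.e., $f_c(S)=\sum_{e\in S}c(e)$.

Let $S^\star$ be optimal, and let $E\subseteq\mathcal E$ have $k$ elements. For $\alpha\in\mathbb R^E$, the instance $\mathcal P_\alpha$ arises by adding $\alpha$ to the costs on $E$. The *set upper* and *set lower tolerance* are

$$u_{\mathcal P}(E)=\sup\{\alpha(E)\mid \alpha\ge0,\ S^\star\text{ is optimal for }\mathcal P_{\alpha}\}\quad\text{if }E\subseteq S^\star,$$

$$l_{\mathcal P}(E)=\sup\{\alpha(E)\mid \alpha\ge0,\ S^\star\text{ is optimal for }\mathcal P_{-\alpha}\}\quad\text{if }E\cap S^\star=\emptyset.$$

The case $k=1$ gives the single tolerances. A set tolerance lies between the maximum and the sum of the single tolerances of its elements [14, Theorems 9 and 17]. We therefore assume that these are finite.

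A *solver call* takes $\alpha\in\mathbb R^E$ and returns an optimal solution $S$ of $\mathcal P_\alpha$, together with $S\cap E$ and $f_c(S)$.

### 2.2. Linear Programs with a Violation Oracle

Let $B$ be a positive integer. We call $\{-B,\dots,B\}^k$ the *grid*. Let $V$ be a set of nonzero grid points, called *rows*, let $b:V\to\mathbb R$, and let $w\in\mathbb Q^k$. We consider

$$\max\{w\cdot x\mid v\cdot x\le b(v)\text{ for all }v\in V\}.\tag{1}$$

Among constraints with equal rows, only the strongest is kept. We assume that the variables are bounded: $V$ contains the unit vectors and their negatives, and their right-hand sides are at most $\beta\ge0$.

An algorithm knows only $k$, $B$, $w$ and $\beta$. For $x\in\mathbb R^k$, a *violation oracle* either states that $x$ is feasible, or returns a row $v$ maximizing $v\cdot x-b(v)$, together with $b(v)$. A *separation oracle* may return any violated constraint instead.

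The *effort* of an algorithm is its number of oracle calls, arithmetic operations, comparisons and random bits. *Polynomial* means polynomial in $k$ and $B$, unless other parameters are named. A rational number or vector is *short* if its encoding length is polynomial.

### 2.3. Known Results

We use the following three theorems.

**Theorem 1** (Frank and Tardos [7]). *Given $w\in\mathbb Q^k$ and $N\in\mathbb N$, one can find $\bar w\in\mathbb Z^k$ with $\|\bar w\|\le2^{4k^3}N^{k(k+2)}$ such that $a\cdot w$ and $a\cdot\bar w$ have the same sign for all $a\in\mathbb Z^k$ with $\|a\|_1<N$. The number of operations is polynomial in $k$ and $\log N$, and the space is polynomial in the input length.*

**Theorem 2** (central-cut ellipsoid method [9, Theorem 3.2.1]). *Let $0<\delta\le1$ be rational. There is a procedure that proposes points $y_1,\dots,y_N\in\mathbb Q^k$, receives a nonzero rational vector $a_j$ after each $y_j$, and guarantees that*

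$$\{y\in[-2,2]^k\mid a_j\cdot y\le a_j\cdot y_j\text{ for all }j\}$$

*contains no cube of radius $\delta$. The number $N$ and the encoding lengths of the $y_j$ are polynomial in $k$ and $\log(1/\delta)$. The running time is polynomial in these and in the encoding lengths of the $a_j$.*

**Theorem 3** (Dyer, Frieze and Kannan [6]; see also [16]). *Let a convex body $K\subseteq\mathbb R^k$ with $[-1/R,1/R]^k\subseteq K\subseteq[-R,R]^k$ be given by a membership oracle. In time polynomial in $k$, $\log R$ and $1/\varepsilon$, one can generate a rational point $y$ that can be coupled with a uniform point $u$ of $K$ so that $\Pr(\|y-u\|>\varepsilon)\le\varepsilon$.*

## 3. Motivating Examples

The first example shows that a set tolerance can depend on several competing solutions at once.

**Example 1.** Let $E=\{e_1,e_2,e_3\}$ consist of elements of cost 0, let $y$ have cost 2, and let $D=\{E,\{e_1,y\},\{e_2,y\},\{e_3,y\}\}$. All three single upper tolerances equal 2, so the bounds of [14] give $2\le u_{\mathcal P}(E)\le6$. The solution $E$ stays optimal exactly if $\alpha_i+\alpha_j\le2$ for all $i\ne j$. Hence $u_{\mathcal P}(E)=3$.

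The second example shows why gaining precision step by step is too slow.

**Example 2.** Let $k$ be even, and number the exponentially many partitions of $E$ into two halves. Suppose that, for each half $F$ of the $j$-th partition, one competing solution omits exactly the elements $F$ of $E$, at an extra cost of $k/2+\epsilon_j$ with $\epsilon_j>0$. Then $u_{\mathcal P}(E)=k+2\min_j\epsilon_j$. The $\epsilon_j$ may all have vastly different orders of magnitude.

In Example 2, a uniformly random constraint among those that still look tight would allow us to skip about half of the remaining orders of magnitude. A solver does not provide such samples. We therefore replace the number of nearly tight constraints by the volume of a convex body that they define, and sample from this body.

## 4. Linear Programs with a Violation Oracle

In this section we first reduce (1) to the minimization of a function with a sharp minimum. Then we estimate the distance of a point from the minimizer, and finally we show how to skip orders of magnitude.

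### 4.1. A Function with a Sharp Minimum

We may assume $k\ge2$. We add the row $0$ with $b(0)=0$ to $V$, and regard it as the oracle's answer at feasible points. Define

$$g(x)=\max_{v\in V}\,(v\cdot x-b(v)),\qquad s_x(v)=g(x)-v\cdot x+b(v)\ge0.$$

We call $s_x(v)$ the *slack* of $v$ at $x$. With $\Lambda=2kB$ it holds that

$$g(x+y)-g(x)=\max_{v\in V}\,(v\cdot y-s_x(v)),\tag{2}$$

$$|s_x(v)-s_{x'}(v)|\le\Lambda\|x-x'\|.\tag{3}$$

An oracle call at $x+y$ returns a maximizer in (2).

Let $H=k!\,(2B)^k$, and call $a\in\mathbb Z^k\setminus\{0\}$ *admissible* if $\|a\|\le H$. By Cramer's rule, every hyperplane spanned by grid points has an equation $a\cdot y=a_0$ with $a$ admissible and $a_0\in\mathbb Z$.

Apply Theorem 1 with $N=kH+1$, and put

$$p=(H+1)^k\,\bar w+\big(1,H+1,\dots,(H+1)^{k-1}\big),$$

$$q=H\|p\|_1+1,\qquad z=p/q,\qquad \sigma=1/(qH).$$

These quantities are short. The product of an admissible $a$ with the second summand of $p$ is nonzero and smaller than $(H+1)^k$ in absolute value. Hence every admissible $a$ satisfies

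$$0<|a\cdot z|<1,\qquad\text{and}\qquad a\cdot w<0\ \Rightarrow\ a\cdot z<0.\tag{4}$$

Moreover, $0<\|v-z\|_1\le\Lambda$ for all grid points $v$.

**Lemma 1.** *Let $W$ be a nonempty subset of the grid.*

a) *If $z\in\operatorname{conv}W$, then $\max_{v\in W}(v-z)\cdot y\ge\sigma\|y\|$ for all $y$, and $w\in\operatorname{cone}W$.*

b) *If $z\notin\operatorname{conv}W$, then some $y$ with $\|y\|\le1$ satisfies $(v-z)\cdot y\le-\sigma$ for all $v\in W$.*

**Proof:** By (4), every hyperplane spanned by grid points satisfies $|a\cdot z-a_0|\ge1/q$. Its $\ell_1$-distance from $z$ is thus at least $\sigma$. If $\operatorname{conv}W$ is not full-dimensional, it lies in such a hyperplane.

a) It follows that $\operatorname{conv}W$ is full-dimensional and contains the $\ell_1$-ball of radius $\sigma$ around $z$. This gives the inequality. The cone of $W$ is described by inequalities $a\cdot y\ge0$ with admissible $a$. They hold for $z$, and by (4) also for $w$.

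b) A facet of $\operatorname{conv}W$, or a hyperplane containing it, gives an admissible $a$ with $a\cdot v\le a\cdot z-1/q$ on $W$. Take $y=a/H$. □

Let $G(x)=g(x)-z\cdot x$. As $G(x)\ge\|x\|/2-\beta$, this convex function has a minimizer $x^\star$. For $\tau\ge0$ put

$$V_\tau=\{v\in V\mid s_{x^\star}(v)\le\tau\}.$$

The optimality condition for $x^\star$ says that $z\in\operatorname{conv}V_0$.

**Lemma 2.**

a) *$\sigma\|x-x^\star\|\le G(x)-G(x^\star)\le\Lambda\|x-x^\star\|$ for all $x$.*

b) *If $W\subseteq V$ and $z\in\operatorname{conv}W$, then $\sigma\|x-x^\star\|\le\max_{v\in W}s_x(v)$ for all $x$.*

c) *If (1) is feasible, then $x^\star$ is an optimal solution of (1).*

**Proof:**

a) Use (2) at $x^\star$, and apply Lemma 1a) to $V_0$ for the lower bound.

b) By (2) and Lemma 1a),
$$0\ge G(x^\star)-G(x)\ge\sigma\|x^\star-x\|-\max_{v\in W}s_x(v).$$

c) Let $x$ be feasible, and suppose that $g(x^\star)>0$. Then $v\cdot(x^\star-x)>0$ for all $v\in V_0$, so $0\notin\operatorname{conv}V_0$. This full-dimensional polytope then has a facet inequality $a\cdot y\ge a_0$ with $a$ admissible and $a_0\ge1$. Since it contains $z$, this contradicts (4). Thus $x^\star$ is feasible, and the constraints in $V_0$ are tight. As $w\in\operatorname{cone}V_0$, the point $x^\star$ is optimal. □

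It remains to find $x^\star$. A polynomial number of further digits can be obtained in the standard way.

**Lemma 3.** *Given $x$, a number $r\ge\|x-x^\star\|$ and a short $\eta\in(0,1)$, one can find $x'$ with $\|x'-x^\star\|\le\eta r$ with polynomial effort.*

**Proof:** Let $r>0$. Run Theorem 2 with $\delta=\eta\sigma/\Lambda$. Answer $y_j$ by $a_j=v_j-z$, where $v_j$ is returned at $x+ry_j$. This vector is a subgradient of $G$ at that point.

Some $y$ within distance $\delta$ of $(x^\star-x)/r$ satisfies $a_j\cdot y>a_j\cdot y_j$ for some $j$. Hence
$$G(x+ry_j)<G(x+ry)\le G(x^\star)+\eta\sigma r.$$
By Lemma 2a), the queried point with the smallest value of $G$ is as required. □

### 4.2. Estimating the Distance to the Minimizer

Lemma 3 needs a bound $r$. After a jump towards $x^\star$, the old bound may be too large by an arbitrary factor, so we must compute a new one. The next lemma is a variant of the bound of Beier, Röglin and Vöcking [2] on the number of Pareto optimal solutions under random perturbations.

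**Lemma 4.** *Let $U_1\subseteq\dots\subseteq U_J$ be subsets of the grid, let $\psi:U_J\to[0,R]$, and let $Q\ge J$ be an integer. Choose $\theta$ uniformly from $\{0,\frac1Q,\dots,\frac{Q-1}Q\}^k$, and put $X(v)=\psi(v)+\theta\cdot v$. Let $N$ be the largest length of a sequence of distinct points $v^1,\dots,v^N$ such that $v^l$ maximizes $X$ on $U_{j_l}$ for some $j_1<\dots<j_N$. Then*

$$\mathbb E N\le1+k(2B+1)^2(2R+3\Lambda+1).$$

**Proof:** Fix a coordinate $i$ and all entries of $\theta$ except $\theta_i$. For $h\in\{-B,\dots,B\}$ let

$$M_h(j)=\max\{X(v)-\theta_ih\mid v\in U_j,\ v_i=h\},$$

with value $-\Lambda$ if the set is empty. This function does not depend on $\theta_i$, is nondecreasing in $j$, and has values in $[-\Lambda,R+\Lambda/2]$. For $h\ne h'$, the difference $Z=M_h-M_{h'}$ therefore has total variation at most $2R+3\Lambda$.

Suppose that $v^l_i=h$ and $v^{l+1}_i=h'$. By maximality,
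$$Z(j_l)\ge\theta_i(h'-h)\ge Z(j_{l+1}).$$
This also covers empty classes, since $-\Lambda+B\le-\Lambda/2\le X$. Thus some $j$ with $j_l\le j<j_{l+1}$ satisfies $Z(j)\ge\theta_i(h'-h)\ge Z(j+1)$, and different $l$ give different $j$.

For fixed $j$, this event has probability at most $|Z(j)-Z(j+1)|+1/Q$. Consecutive points differ in some coordinate, so summing over $j$, $i$, $h$ and $h'$ proves the claim. □

We now find a row of almost smallest slack in a given half-space.

**Lemma 5.** *Let $x\in\mathbb R^k$ and a short $a\in\mathbb Z^k\setminus\{0\}$ be given, and let*
$$\mu=\min\{s_x(v)\mid v\in V,\ a\cdot(v-z)>0\}.$$
*With polynomial expected effort, one can find a row $\bar v$ with $a\cdot(\bar v-z)>0$ and a number $\bar s$ with $s_x(\bar v)\le\bar s\le\kappa_0\mu$. Here $\kappa_0$ is a short number that depends only on $k$, $B$, $z$ and a bound on $\|a\|$.*

**Proof:** The function $\varphi(v)=q\,a\cdot(v-z)$ is integer-valued on the grid. Choose a polynomially bounded integer $L$ with $|\varphi|\le2^L$ there. Put $A=\Lambda+1$ and $Y=A\,2^{L+2}$, and let $Q$ be the least power of two with $Q\ge(2B+1)^k$.

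Initially, let $\bar v$ be a unit vector or its negative with $\varphi(\bar v)\ge1$, which exists by Lemma 1a). Set $\bar s=\rho=g(x)-\bar v\cdot x+\beta$. We stop whenever $\bar s=0$.

We run phases $m=L,L-1,\dots,0$. At the start of phase $m$, choose a new $\theta$ as in Lemma 4 and put
$$X(v)=A\,2^{-m}\varphi(v)+\theta\cdot v.$$
Then repeat the following step. With $t=\rho/Y$, call the oracle at $x+t(A\,2^{-m}q\,a+\theta)$. By (2), it returns a row $v$ maximizing $tX(v)-s_x(v)$.

- If $\varphi(v)\ge1$, set $\bar v=v$ and $\bar s=\rho=s_x(v)$.
- Otherwise, set $\rho=t$ and end the phase.

Some row has slack zero at $x$, and any two values of $X$ differ by less than $Y$. Hence the returned row always has slack less than $tY$, the value of $\rho$ before the step. In particular, $\rho$ decreases.

We claim that throughout phase $m$,

$$s_x(v')<\rho\quad\Rightarrow\quad\varphi(v')<2^{m+1}\qquad\text{for all }v'\in V.\tag{5}$$

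This is trivial for $m=L$. When phase $m$ ends, the maximum of $tX-s_x$ is at most $t\Lambda/2$. A row with $\varphi(v')\ge2^m$ has $X(v')\ge\Lambda/2+1$, and thus $s_x(v')\ge t$. This proves (5) for $m-1$.

After the last phase, (5) holds with $m=-1$. Therefore $\mu\ge\rho\ge\bar s/Y^{L+1}$, and we can take $\kappa_0=Y^{L+1}$.

Finally we count the steps of phase $m$. By (5), all accepted rows lie in
$$U=\{v\in V\mid 1\le\varphi(v)<2^{m+1}\}.$$
Their slacks strictly decrease. Each of them maximizes $X$ among the rows of $U$ with at most its own slack. The sublevel sets of $s_x$ in $U$ do not depend on $\theta$, so Lemma 4 applies with $R=2A$. The expected number of steps per phase is $O(k^2B^3)$. □

**Lemma 6.** *There is a short number $\kappa\ge1$, computable in advance, with the following property. Given $x$, one can find with polynomial expected effort a number $r$ with*
$$\|x-x^\star\|\le r\le\kappa\|x-x^\star\|.$$

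**Proof:** Run Theorem 2 with $\delta=\sigma/\Lambda$. For each $y_j$, apply Lemma 5 to a positive multiple of $y_j$ that is integral, or to $(1,\dots,1)$ if $y_j=0$. Let $v_j$ and $\bar s_j$ be the results, and answer $a_j=v_j-z$. Then $a_j\cdot y_j\ge0$.

Let $W$ be the set of all $v_j$. If $z\notin\operatorname{conv}W$, the cube of radius $\delta$ around the point of Lemma 1b) satisfies all inequalities $a_j\cdot y\le0$. This contradicts Theorem 2. Thus $z\in\operatorname{conv}W$, and by Lemma 2b), $r=\max_j\bar s_j/\sigma$ is at least $\|x-x^\star\|$.

By Lemma 1a), every half-space used above contains a row of $V_0$. By (3), its slack at $x$ is at most $\Lambda\|x-x^\star\|$. The encoding lengths of the $y_j$ are bounded in advance, so one $\kappa_0$ serves all calls. Take $\kappa=\kappa_0\Lambda/\sigma$. □

### 4.3. Skipping Orders of Magnitude

For $\tau\ge0$ define

$$\omega_\tau(y)=\max_{v,v'\in V_\tau}(v-v')\cdot y,\qquad K_\tau=\{y\mid\omega_\tau(y)\le1\}.$$

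By Lemma 1a), $\omega_\tau$ is a norm with $2\sigma\|y\|\le\omega_\tau(y)\le\Lambda\|y\|$. The body $K_\tau$ can only grow as $\tau$ decreases, and

$$(2/\Lambda)^k\le\operatorname{vol}K_\tau\le\sigma^{-k}.\tag{6}$$

This volume measures our progress. The algorithm does not compute it.

Part a) of the next lemma uses the argument of the Isolation Lemma [17]. Part b) is a case of the subspace concentration inequality for symmetric polytopes [10, 12], whose short proof we include.

**Lemma 7.** *Let $0\le\tau\le\Delta$ and $\operatorname{vol}K_\tau\le(1+\varepsilon)\operatorname{vol}K_\Delta$. Let $u$ be uniform in $K_\Delta$, and let $v(u)$ be the almost surely unique maximizer of $v\cdot u$ over $V_\Delta$.*

a) *Let $0<\gamma<1$. Call $u$ good if $v(u)\in V_\tau$ and $v\cdot u<v(u)\cdot u-\gamma$ for all other $v\in V_\Delta$. Then*
$$\Pr(u\text{ is not good})\le4k^3B^2\gamma+\varepsilon/\gamma.$$

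b) *For every $a\ne0$, $\ \Pr\big((v(u)-v(-u))\cdot a\ne0\big)\ge1/k$.*

**Proof:** For a given direction, let $\Pi$ be the orthogonal projection of $K_\Delta$ along it, and let $\ell(y)$ be the length of the chord over $y\in\Pi$. The function $\ell$ is concave and even.

a) We bound the two ways in which $u$ can fail to be good.

*Case 1: Some other $v\in V_\Delta$ has $v\cdot u\ge v(u)\cdot u-\gamma$.*

Then $v$ and $v(u)$ differ in some coordinate $i$. On each line parallel to the $i$-th axis, the function $y\mapsto\max_{v'\in V_\Delta}v'\cdot y$ is convex with integer slopes in $[-B,B]$. It thus has at most $2B$ breakpoints. Since $|v_i-v(u)_i|\ge1$, the line through $u$ has a breakpoint within distance $\gamma$ of $u$.

For fixed $i$, these points $u$ have volume at most $4B\gamma\operatorname{vol}\Pi$. As $\ell$ is concave and $\ell(0)\ge2/\Lambda$, we have $\operatorname{vol}K_\Delta\ge\frac{2}{k\Lambda}\operatorname{vol}\Pi$. Summing over $i$ bounds the probability by $2k^2B\Lambda\gamma=4k^3B^2\gamma$.

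*Case 2: Case 1 does not occur, and $v(u)\notin V_\tau$.*

Then $\omega_\tau(u)\le\omega_\Delta(u)-\gamma\le(1-\gamma)\omega_\Delta(u)$. So $u$ lies in the set
$$T=\{y\mid\omega_\tau(y)\le(1-\gamma)\omega_\Delta(y)\},$$
which is invariant under scaling. The body $K_\tau$ contains both $K_\Delta\setminus T$ and $(1-\gamma)^{-1}(K_\Delta\cap T)$. Hence $\gamma\operatorname{vol}(K_\Delta\cap T)\le\varepsilon\operatorname{vol}K_\Delta$.

b) Project along $a$. For $y\perp a$, let $\nu(y)$ be the minimum of $\omega_\Delta$ on the line $y+\mathbb Ra$, and let $m(y)$ be the length of the set of minimizers. Both functions are positively homogeneous of degree one, and $\Pi=\{\nu\le1\}$.

Almost surely, $\omega_\Delta$ is linear near $u$ with gradient $v(u)-v(-u)$. If this gradient is orthogonal to $a$, then $u$ minimizes $\omega_\Delta$ on its line. Such points have volume at most $\int_\Pi m$.

Since $\ell$ does not increase along rays from the origin, $\ell(y)\ge\ell(y/\nu(y))=m(y)/\nu(y)$. Polar coordinates in dimension $k-1$ now give

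$$\int_\Pi m=\frac{k-1}{k}\int_\Pi\frac m\nu\le\frac{k-1}k\operatorname{vol}K_\Delta.\qquad\square$$

We fix the short parameters

$$\gamma=\frac1{144k^5B^2},\qquad\varepsilon=\gamma^2,\qquad\xi=\frac\gamma4,\qquad C=\Big(\frac\Lambda\sigma+1\Big)\frac\Lambda\xi.$$

For $r>0$, let $\tau(r)$ be the smallest of the values $s_{x^\star}(v)$ that satisfies

$$\operatorname{vol}K_{\tau(r)}\le(1+\varepsilon)\operatorname{vol}K_{Cr}.$$

The next lemma reaches this order of magnitude in one step, however far below $r$ it lies.

**Lemma 8.** *Given $x$ and $r>0$ with $\|x-x^\star\|\le r$, one can compute with polynomial effort a point $\hat x$ with the following property. If $\tau(r)\le\Lambda r$, then $\|\hat x-x^\star\|\le H\tau(r)$ with probability at least $1/2$.*

**Proof:** Put $\lambda=\Lambda r/\xi$, $\Delta=Cr$ and $\tau=\tau(r)$. By (3), the slacks at $x$ and at $x^\star$ differ by at most $\xi\lambda$. Let

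$$K=\{y\mid g(x+\lambda y)+g(x-\lambda y)\le2g(x)+\lambda\}.$$

Membership in $K$ is decided by oracle calls. By (2), $K$ is described by

$$(v-v')\cdot y\le1+\frac{s_x(v)+s_x(v')}{\lambda}\qquad(v,v'\in V).\tag{7}$$

Thus $K$ contains the cube of radius $1/\Lambda$ around the origin. It lies in $(1+2\xi)K_0$, and hence in the cube of radius $1/\sigma$.

Use Theorem 3 to draw $N=4k^2$ independent points $y_j$ for $K$. Let $v_j$ and $v_j'$ be the rows returned at $x+\lambda y_j$ and $x-\lambda y_j$. If $k$ of the differences $v_j-v_j'$ are linearly independent, let $\hat x$ solve the corresponding $k$ equations

$$(v_j-v_j')\cdot\hat x=b(v_j)-b(v_j').\tag{8}$$

Otherwise put $\hat x=x$.

Now assume $\tau\le\Lambda r=\xi\lambda$. Then

$$s_x(v)/\lambda\le2\xi\quad(v\in V_\tau),\qquad s_x(v)/\lambda\ge\Lambda/\sigma+1-\xi\quad(v\notin V_\Delta).\tag{9}$$

By (7) and (9), $K_\Delta\subseteq K\subseteq(1+4\xi)K_\tau$. So $K_\Delta$ fills at least a fraction $1-4k\xi-\varepsilon$ of $K$. We can therefore couple the $y_j$ with independent uniform points $u_j\in K_\Delta$ such that
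$$\Pr(\|y_j-u_j\|>\varepsilon)\le4k\xi+2\varepsilon.$$

By Lemma 7a), all $u_j$ and $-u_j$ are good and all $\|y_j-u_j\|\le\varepsilon$, except with probability at most

$$4k^2\,(k\gamma+2\gamma^2+8k^3B^2\gamma+2\gamma)\le36k^5B^2\gamma=\tfrac14.$$

On this event, compare the values $v\cdot y_j-s_x(v)/\lambda$, which the oracle maximizes. We use (9), $\Lambda\varepsilon\le\xi$ and $\|y_j\|\le1/\sigma$.

- The row $v(u_j)$ has value at least $v(u_j)\cdot y_j-2\xi$.
- Every other row of $V_\Delta$ has value at most $v(u_j)\cdot y_j-3\xi$.
- Every row outside $V_\Delta$ has value at most $v(u_j)\cdot y_j-1+\xi$.

Hence $v_j=v(u_j)\in V_\tau$. In the same way, $v'_j=v(-u_j)\in V_\tau$.

By Lemma 7b), the expected number of independent differences $v(u)-v(-u)$ needed to span $\mathbb R^k$ is at most $k^2$. By Markov's inequality, $N$ of them suffice with probability at least $3/4$.

Thus, with probability at least $1/2$, the point $\hat x$ is defined by (8) with rows from $V_\tau$. These equations give
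$$|(v_j-v_j')\cdot(\hat x-x^\star)|=|s_{x^\star}(v_j)-s_{x^\star}(v_j')|\le\tau.$$
Cramer's rule yields $\|\hat x-x^\star\|\le H\tau$. □

We can now prove the main theorem.

**Theorem 4.** *There is a randomized algorithm which, given $k$, $B$, $w$, $\beta$ and a violation oracle, returns an optimal solution of (1) or reports that (1) is infeasible. Its answer is always correct, and its expected effort is polynomial in $k$ and $B$. For rational data, all numbers computed have encoding length polynomial in $k$, $B$ and the largest encoding length among $w$, $\beta$ and the $b(v)$.*

**Proof:** We maintain $x$ and $r\ge\|x-x^\star\|$. Start with $x=0$ and the bound from Lemma 6. Put $\eta=1/(2C\kappa H)$. While $r>0$, perform the following round.

1. Compute $\hat x$ by Lemma 8, and a bound $\hat r$ for $\hat x$ by Lemma 6.
2. If $\hat r<r$, replace $(x,r)$ by $(\hat x,\hat r)$.
3. Improve $x$ by Lemma 3, and replace $r$ by $\eta r$.

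At termination, $x=x^\star$. By Lemma 2c), one further oracle call shows whether $x$ is optimal or (1) is infeasible.

Let a round change $r$ to $r'$. Call it *successful* if $Cr'\le\tau(r)/2$.

*Case 1: $\tau(r)>\Lambda r$.* Then $Cr'\le C\eta r\le r/2$, so the round is successful.

*Case 2: $\tau(r)\le\Lambda r$.* With probability at least $1/2$ we have $\hat r\le\kappa H\tau(r)$. Then $Cr'\le C\eta\kappa H\tau(r)=\tau(r)/2$.

Consider a successful round. If $\tau(r)=0$, it ends the algorithm. Otherwise $Cr'<\tau(r)$, and the minimality of $\tau(r)$ gives

$$\operatorname{vol}K_{Cr'}>(1+\varepsilon)\operatorname{vol}K_{Cr}.$$

No round decreases this volume. By (6), there are $O(k\varepsilon^{-1}\log(\Lambda/\sigma))$ successful rounds, which is a polynomial number. Conditional on the past, each round succeeds with probability at least $1/2$ and has polynomial expected effort. This proves the bound on the effort.

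For the encoding lengths, restart whenever the effort exceeds twice this bound. This at most quadruples the bound. The numbers $\beta$ and $b(v)$, and those derived from them, are only added, subtracted, compared and multiplied by short rationals. After polynomially many such operations, every number is a linear combination of polynomially many input numbers with short coefficients. □

## 5. Set Upper and Lower Tolerances

In this section we apply Theorem 4 to the question of [14]. The point is that a solver finds a most violated constraint.

**Theorem 5.** *Let $\mathcal P$ be an instance of type $\sum$ with optimal solution $S^\star$. Let $E$ have $k$ elements, and let $E\subseteq S^\star$ or $E\cap S^\star=\emptyset$. Given $f_c(S^\star)$ and the finite single tolerances of the elements of $E$, a randomized algorithm computes $u_{\mathcal P}(E)$ or $l_{\mathcal P}(E)$, respectively, and a vector $\alpha$ attaining it. It never errs, and its expected number of solver calls and further operations is polynomial in $k$ alone.*

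**Proof:** Let $E_S=E\setminus S$ for the upper tolerance, and $E_S=E\cap S$ for the lower tolerance. Under an increase or decrease by $\alpha\ge0$, respectively, $S^\star$ stays optimal exactly if
$$\alpha(E_S)\le f_c(S)-f_c(S^\star)\qquad\text{for all }S\in D.$$
For nonempty $F\subseteq E$ put
$$b(F)=\min\{f_c(S)-f_c(S^\star)\mid S\in D,\ F\subseteq E_S\}.$$
Omitting the sets with $b(F)=+\infty$, the set tolerance equals

$$\max\{\alpha(E)\mid\alpha\ge0,\ \alpha(F)\le b(F)\text{ for all }F\}.\tag{10}$$

The values $b(\{e\})$ are the single tolerances. So (10) has the form (1), with $B=1$ and with $\beta$ the largest single tolerance.

Given $\alpha\in\mathbb R^E$, let $\alpha^+$ be its positive part. Call the solver with increase or decrease $\alpha^+$. The returned $S$ maximizes $\alpha^+(E_S)-f_c(S)$. Thus, if any constraint $\alpha(F)\le b(F)$ is violated, a most violated one is
$$F=\{e\in E_S\mid\alpha_e>0\},\qquad b(F)=f_c(S)-f_c(S^\star).$$
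Comparing it with the constraints $\alpha\ge0$ gives a violation oracle. Now apply Theorem 4. □

For type $\prod$, where $f_c(S)=\prod_{e\in S}c(e)$ with positive costs, no such algorithm is to be expected.

**Remark 1.** *Computing a set upper tolerance is $\mathcal{NP}$-hard for the assignment problem with a cost function of type $\prod$.*

**Proof:** Take a graph on $\{1,\dots,k\}$ without isolated vertices, with independence number $\iota$. Put $T=k+1$ and $c(i,i)=1$. For $i\ne j$, put $c(i,j)=T$ if $i,j$ are adjacent and $c(i,j)=T^2$ otherwise. Let $E$ be the diagonal, which is the optimal assignment, and raise its costs to $d_i\ge1$.

If $E$ stays optimal, then $d_id_j\le T^2$ for adjacent $i,j$. Hence all $d_i\le T^2$, and the vertices with $d_i>T$ are independent. Thus $\sum_i d_i\le\iota T^2+kT<(\iota+1)T^2$.

Conversely, put $d_i=T^2$ on a maximum independent set and $d_i=1$ elsewhere. Every entry $(i,j)$ then costs at least $\sqrt{d_id_j}$, so $E$ stays optimal. It follows that $\iota=\lfloor(u_{\mathcal P}(E)+k)/T^2\rfloor$. □

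## 6. Lower Bounds

This section shows that Theorem 4 needs both randomization and the violation oracle. We begin with deterministic algorithms for set tolerances. They are given $\mathcal E$, $c$, $S^\star$, $E$ and the single tolerances of the elements of $E$. They learn about $D$ only through solver calls, and their computation is otherwise unrestricted.

**Theorem 6.** *Let $k\ge3$, and let the cost function be of type $\sum$. The following holds for both the set upper and the set lower tolerance.*

a) *A deterministic algorithm can compute it with at most $2^k$ solver calls.*

b) *Let $t<2^{k-1}-k$. Every deterministic algorithm with at most $t$ solver calls errs on some instance with $O(k(t+1))$ elements, whose costs have $O(k(t+1))$ binary digits.*

**Proof:**

a) Let $U$ exceed the sum of the single tolerances. For each nonempty $F\subseteq E$, call the solver with a change of $U$ on each element of $F$. If the returned $S$ has $F\subseteq E_S$, it determines $b(F)$. Otherwise $b(F)\ge U$, and this constraint of (10) is redundant.

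b) Put $\rho_j=2^{-3-j(3k+5)}$. The ground set contains $E$ and one dummy element, all of cost 0. It also contains one element of cost $2^i\rho_t$ for every $i\ge0$ with $2^i\rho_t\le2k$.

Let $h(\emptyset)=0$. For nonempty $F\subseteq E$, let $h(F)\le2k$ be a positive multiple of $\rho_t$, to be chosen below. There is one feasible solution $S_F$ for each $F\subseteq E$. It consists of the dummy element, the elements forming the binary expansion of $h(F)$, and $E\setminus F$ (upper case) or $F$ (lower case). Then $S^\star=S_\emptyset$. A solver call with increase or decrease $\alpha$, respectively, returns a set $F$ with the largest *gain* $\alpha(F)-h(F)$.

An adversary calls $F$ *closed* once $h(F)$ is fixed, and *open* before. After $j$ calls it keeps a cube $C_j\subseteq\mathbb R^E$ of radius $\rho_j$ such that, for every $x\in C_j$:

- setting $h(F)=x(F)$ for all open $F$ is consistent with all answers;
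- $h(F)\ge x(F)$ for all closed $F$.

The cube $C_0$ is centered at $(1,\dots,1)$. Initially the empty set and the singletons are closed, the latter with value $3/2$. All other values will be at least $7/4$, so all single tolerances equal $3/2$.

Consider the $j$-th call, and put $\delta=4^{-k-1}\rho_{j-1}$. The difference between the gain of an open set and that of any other set is a nonconstant affine function of $x$ with coefficients in $\{-1,0,1\}$. In the cube of radius $\rho_{j-1}/2$ concentric with $C_{j-1}$, its absolute value is below $\delta$ on a fraction at most $2\delta/\rho_{j-1}$. There are fewer than $4^k$ pairs. So at some point $\bar x$ of this cube, all these differences are at least $\delta$ in absolute value.

Answer with a set $F$ of largest gain at $\bar x$. If it is open, close it with a multiple of $\delta/4$ in
$$[\,\bar x(F)+\delta/4,\ \bar x(F)+\delta/2\,].$$
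Let $C_j\subseteq C_{j-1}$ have center $\bar x$. On $C_j$, every sum $x(F')$ differs from $\bar x(F')$ by at most $k\rho_j\le\delta/8$. Hence the new answer is valid throughout $C_j$, and $h(F)\ge x(F)$ there. Earlier answers remain valid, because a newly closed set has a smaller gain than it had at $\bar x$.

There are $2^{k-1}-k-1$ partitions of $E$ into two sets of size at least two, and each call closes at most one set. After $t$ calls, either $E$ is open or both parts of such a partition are open. For $x\in C_t$, the set tolerance is then exactly $x(E)$. Indeed, $\alpha=x$ is feasible, and these open sets force $\alpha(E)\le x(E)$.

The cube $C_t$ contains two points whose coordinates are multiples of $\rho_t$ and whose sums differ. The algorithm cannot distinguish the two resulting instances. □

Next we consider an oracle that may return any violated constraint.

**Theorem 7.** *Let $k\ge4$ and $N=\lfloor2^{k-1}/k\rfloor$. For every randomized algorithm with at most $N-2$ calls, there are a program (1) with $B=1$ and a separation oracle on which it finds the optimal value with probability less than $1/2$.*

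**Proof:** A hyperplane through the origin contains at most $2^{k-1}-1$ nonzero points of $\{0,1\}^k$. We can therefore greedily choose disjoint bases $A_0,\dots,A_{N-1}\subseteq\{0,1\}^k$ of $\mathbb R^k$, where $A_0$ consists of the unit vectors.

Let $M=6N$ and $\Gamma=2k\cdot k!$. Choose $d_1,\dots,d_{N-1}$ independently and uniformly from $\{1,\dots,M-1\}$, and put

$$T_j=\sum_{i=1}^jd_iM^{N-1-i},\qquad r_j=\Gamma^{-T_j}.$$

*Layer $j$* consists of the constraints $\pm v\cdot x\le r_j$ for $v\in A_j$. Its feasible set lies between the cubes of radii $r_j/k$ and $k!\,r_j$ around the origin. These feasible sets are thus nested, and the maximum of $x_1$ is a fixed positive multiple of $r_{N-1}$. The oracle returns the first violated constraint of the first violated layer.

Fix the random bits of the algorithm. Consider a simulated run in which the $j$-th call is answered using only the layers $0,\dots,j$. Its $j$-th query $x$ depends only on $d_1,\dots,d_{j-1}$. Let $t=-\log_\Gamma\|x\|$, with $t=+\infty$ for $x=0$.

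If $t\le T_j-1$, then $x$ violates layer $j$. If $t\ge T_j+M^{N-1-j}$, then $t\ge T_{N-1}+1$, and $x$ is feasible. In both cases the simulated answer is the true one. Neither case applies for at most two values of $d_j$.

Hence the two runs differ with probability at most $2N/(M-1)$. The simulated output does not depend on $d_{N-1}$, so it is correct with probability at most $1/(M-1)$. The sum of these bounds is less than $1/2$, and averaging gives the required program. □

## 7. Applications and Discussion

Theorem 4 is especially useful when the right-hand sides are exponentially many independent numbers, so that they cannot be rounded in advance. We give two such applications.

The first concerns polymatroids. The intersection of two of them is covered by strongly polynomial algorithms for submodular flows [7]. For three or more, we know only of bounds that depend on the encoding length of the function values.

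**Theorem 8.** *Let $f_1,\dots,f_m$ be submodular functions on the subsets of $\{1,\dots,k\}$, given by value oracles, with $f_j(\emptyset)=0$. A rational linear function can be maximized exactly over*
$$\{x\ge0\mid x(F)\le f_j(F)\text{ for all }F\text{ and }j\}$$
*with expected effort polynomial in $k$ and $m$.*

**Proof:** The singletons bound the variables. A most violated constraint is found by checking $x\ge0$ and minimizing each submodular function $f_j(F)-x(F)$, which takes strongly polynomial time [20]. Apply Theorem 4. □

The second concerns a market with $k$ items and $m$ bidders. Bidder $j$ has an arbitrary valuation $f_j$ with $f_j(\emptyset)=0$. For real prices $\pi$, a *demand oracle* returns a set $F$ maximizing $f_j(F)-\pi(F)$, together with $f_j(F)$. The dual of the configuration linear program is

$$\min\Big\{\sum_i\pi_i+\sum_jy_j\ \Big|\ \pi,y\ge0,\ \ y_j+\pi(F)\ge f_j(F)\text{ for all }F\text{ and }j\Big\}.\tag{11}$$

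Its optimal prices are Walrasian whenever a Walrasian equilibrium exists [3]. The ellipsoid method solves it with a number of demand queries that depends on the precision of the valuations [4].

**Theorem 9.** *Program (11) can be solved exactly with an expected number of demand queries and operations polynomial in $k$ and $m$.*

**Proof:** Queries at price zero give $\beta=\max_{j,F}f_j(F)$. Lowering a variable that exceeds $\beta$ to $\beta$ preserves feasibility, so we may bound all variables by $\beta$. One demand query per bidder and a check of these bounds give a violation oracle. Apply Theorem 4 in dimension $k+m$. □

These results have two limitations. First, the degree of the polynomial in Theorem 4 is large, and the algorithm is not meant for practical use. Second, Theorem 6 concerns black-box access with changes on $E$ only. It does not exclude fast deterministic methods that use the structure of a particular problem.

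## 8. Conclusions and Future Work

For cost functions of type sum, a set tolerance of $k$ elements needs only polynomially many re-optimizations in expectation, regardless of the size of the instance and of its costs. Deterministic black-box algorithms need $\Theta(2^k)$. Behind the upper bound is an oracle version of Tardos' theorem for bounded variables and small integer coefficients. It requires both randomization and a most violated constraint.

The following questions remain:

- What is the best exponent of $k$ in Theorem 5?
- Can the sampling from convex bodies be replaced by a simple randomized rule for generating constraints?
- Can Theorem 8 be made deterministic by using submodularity?
- What is the complexity of exact set lower tolerances for cost functions of type $\prod$?
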